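# Sampling Motifs with Markov Chains: The Sharp Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peikert [Pei04] proposed a Metropolis chain for motif finding. It samples $x\in[k]^n$ with probability proportional to $\lambda^{f(x)}$, where the score $f$ takes values in $[0,1]$. He bounded its mixing time by $2\lambda^2n^2(\ln\lambda+n\ln k+\ln(1/\epsilon))$.

We show that the worst case over all scores is $(2+o(1))\lambda n\ln(n/\epsilon)$, uniformly in $\epsilon\le1/2$, when $n,k,\lambda\to\infty$ and $\ln\lambda\le n^{o(1)}$. Our upper bound also improves on the standard entropy bound: it does not depend on $k$, and it halves the coefficient of $\ln(1/\epsilon)$. For $k=2$ and fixed $\lambda>1$ and $\epsilon$, we lower the leading constant given by the Holley–Stroock argument. If also $\lambda\le3$, the worst case is $(\frac{\lambda+1}2+o(1))n\ln n$.

## 1 Introduction

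### 1.1 Motif Finding

A motif is a short pattern that recurs, with small variations, in several DNA sequences. To look for one in $n$ sequences, we choose one of $k$ candidate positions in each sequence and ask how similar the chosen substrings are. A choice is thus a point of $\Omega=[k]^n$, and similarity is a score $f:\Omega\to[0,1]$. As in [Pei04], we assume nothing else about $f$.

### 1.2 The Markov Chain Monte Carlo Method

Fix $\lambda\ge1$ and give $x$ the *weight* $w(x)=\lambda^{f(x)}$. Every function $w:\Omega\to[1,\lambda]$ arises in this way. The chain $\mathbb C(\lambda)$ of [Pei04] idles with probability $1/2$. Otherwise it proposes the state $y$ obtained by giving a uniformly random coordinate a uniformly random value, and accepts with probability $\min\{1,w(y)/w(x)\}$. Its stationary distribution $\pi$ is proportional to $w$.

Let $\tau_x(\epsilon)$ be the number of steps needed to come within variation distance $\epsilon$ of $\pi$, starting from $x$. The best running time that can be guaranteed for all inputs is

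$$T(n,k,\lambda,\epsilon)=\sup_{f,x}\tau_x(\epsilon).$$

Throughout, $n,k\ge2$ and $0<\epsilon\le1/2$.

### 1.3 Prior Work

Sampling methods for motifs go back to Lawrence *et al.* [LAB+93]. Woodard and Rosenthal [WR13] proved slow mixing for a related Gibbs sampler. The main result of [Pei04], obtained by canonical paths, is

$$T\le2\lambda^2n^2\bigl(\ln\lambda+n\ln k+\ln(1/\epsilon)\bigr).$$

Standard entropy methods do better. One combines tensorization with the perturbation argument of Holley and Stroock [HS87], as in [CMT15, Lemma 2.2], to get a modified log-Sobolev inequality [DSC96, BT06]. Pinsker's inequality then bounds the mixing time of the continuous-time chain, measured in expected steps, by

$$2\lambda n\bigl(\ln\ln(\lambda k^n)+2\ln(1/\epsilon)\bigr).\tag{1}$$

For $k=2$ and fixed $\lambda$ and $\epsilon$, the sharp inequality on the hypercube improves this to $(\lambda+o(1))n\ln n$. These are the best earlier bounds we know. Such inequalities do not automatically give entropy contraction in discrete time [CCGP24].

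The closest lower bound is due to Ding and Peres [DP13]. They show that bounded changes to the conductances of the hypercube preserve the order $n\ln n$, without determining the constant.

### 1.4 Our Approach

Our main result (Propositions 3 and 7) is that

$$T=(2+o(1))\,\lambda n\ln(n/\epsilon)$$

uniformly in $\epsilon$, whenever $n,k,\lambda\to\infty$ with $\ln\lambda\le n^{o(1)}$. For example, if $k$ and $\lambda$ are positive powers of $n$ and $\epsilon=1/n$, then (1) is asymptotic to $6\lambda n\ln n$, and the truth is $4\lambda n\ln n$.

For the upper bound, we replace Pinsker's inequality by repeated truncation, and we remove $k$ by slightly altering the proposals. When $\epsilon$ is fixed and $k$ is moderate, the leading term agrees with (1), and what is new is that this term is attained.

For the lower bound, we build a score that steers the chain through a long series of traps. Steering a walk into delays by means of conductances is an idea used in [DP13], and our "pumps" resemble Brownian ratchets [Rei02].

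For $k=2$ and fixed $\lambda$ and $\epsilon$, we replace the constant $\lambda$ in front of $n\ln n$ by $\max\{\frac{\lambda+1}2,\frac{2\lambda}3\}$. This is optimal for $\lambda\le3$ (Proposition 9).

## 2 The Details

### 2.1 Background

**Entropy.** Let $\Phi(a,b)=a\ln(a/b)-a+b\ge0$. For a distribution $\nu$ and a function $u\ge0$,

$$\operatorname{Ent}_\nu u=E_\nu\Phi(u,E_\nu u)=\inf_{b>0}E_\nu\Phi(u,b).\tag{2}$$

A product distribution $\mu=\bigotimes_i\mu_i$ satisfies the *tensorization* inequality $\operatorname{Ent}_\mu u\le\sum_iE_\mu\operatorname{Ent}_{\mu_i}u$, and the same holds for the variance [CMT15, Section 1]. If a reversible chain $P$ starts with density $h$ relative to $\pi$, its density after $t$ steps is $P^th$.

**Contraction.** We will need to let coordinate $i$ draw its proposals from an arbitrary distribution $\mu_i$ of full support, with the acceptance rule unchanged. The chain is then reversible for $\pi=w\mu/Z$, where $Z=E_\mu w$. The following is the Holley–Stroock argument, carried out in discrete time.

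**Proposition 1.** *With $\alpha=1/(2\lambda n)$, the transition matrix $P$ of this chain satisfies, for all $u\ge0$,*

$$\operatorname{Ent}_\pi Pu\le e^{-\alpha}\operatorname{Ent}_\pi u,\qquad\operatorname{Var}_\pi Pu\le e^{-2\alpha}\operatorname{Var}_\pi u.\tag{3}$$

*Proof.* By continuity we may take $u>0$. Since all weights are at least 1,

$$\pi(x)P(x,y)\ge\frac1{2nZ}\sum_i\mu(x)\mu_i(y_i)\mathbf 1\{y_j=x_j\text{ for }j\ne i\}.$$

By (2) and tensorization,

$$\operatorname{Ent}_\pi u-\operatorname{Ent}_\pi Pu=\sum_{x,y}\pi(x)P(x,y)\Phi(u(y),Pu(x))\ge\frac{\operatorname{Ent}_\mu u}{2nZ}.$$

Since $\pi\le\lambda\mu/Z$, (2) shows that the right side is at least $\alpha\operatorname{Ent}_\pi u$.

The same comparisons give $\frac12\sum_{x,y}\pi(x)P(x,y)(u(x)-u(y))^2\ge\alpha\operatorname{Var}_\pi u$. As $P$ is lazy, its nontrivial eigenvalues lie in $[0,1-\alpha]$. □

### 2.2 The Upper Bound

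Pinsker's inequality takes a square root of the entropy, and so loses half of its rate of decay. We first recover this loss for any chain satisfying (3).

**Proposition 2.** *Let a finite reversible chain satisfy (3) with $0<\alpha\le1$. Start it from a density $h$ with $\operatorname{Ent}_\pi h\le H$, where $H\ge1$. Then its variation distance is at most $\epsilon$ after*

$$\alpha^{-1}\bigl(\ln H+\ln(1/\epsilon)+O(\ln^{2/3}(1/\epsilon))\bigr)$$

*steps, where the implied constant is absolute.*

*Proof.* We repeatedly split the density into a bounded part, controlled by its variance, and a remainder, controlled by its entropy. After $\lceil\alpha^{-1}\ln H\rceil$ steps we may assume $\operatorname{Ent}h\le1$.

Put $F=\ln(4/\epsilon)$, and choose an integer $q$ such that $A=\alpha q$ lies in $[4+\sqrt F,5+\sqrt F]$. Let $\eta=e^{-A}$ and $\xi=(2+A)\eta<1$. Starting from $u_0=h$, define

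$$g_j=P^qu_j,\qquad u_{j+1}=g_j\mathbf 1\{g_j>e^2\xi^j\},\qquad b_j=g_j-u_{j+1}.$$

We claim that $Eu_j$ and $\operatorname{Ent}u_j$ are both at most $\xi^j$. Assume this for $j$, and write $s=\xi^j$. Then $Eg_j\le s$ and $E\Phi(g_j,Eg_j)\le\eta s$. Wherever $g_j>e^2s$,

$$\Phi(g_j,Eg_j)\ge\tfrac12g_j\ln(g_j/s)\ge g_j.$$

Hence $m=Eu_{j+1}\le\eta s$, and

$$\operatorname{Ent}u_{j+1}=E[u_{j+1}\ln(u_{j+1}/s)]+m\ln(s/m)\le2\eta s+A\eta s=\xi^{j+1}.$$

This proves the claim.

Now $P^{rq}h=u_r+\sum_{j<r}P^{(r-1-j)q}b_j$. The function $b_j$ takes values in $[0,e^2\xi^j]$, so its standard deviation is at most $4\xi^j$. Subtracting the mean of each term and applying (3), we get

$$E|P^{rq}h-1|\le2\xi^r+4\sum_{j<r}\xi^j\eta^{r-1-j}\le8\xi^{r-1}.$$

This is at most $2\epsilon$ for $r=1+\lceil F/(A-\ln(2+A))\rceil$. For that choice, $\alpha rq=rA\le F+O(\sqrt F\ln F)$. □

**Proposition 3.** *There is an absolute constant $C$ such that, for all $n,k\ge2$, $\lambda\ge1$ and $0<\epsilon\le1/2$,*

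$$T\le2\lambda n\bigl(\ln(n/\epsilon)+\ln\ln(3\lambda n)+C\ln^{2/3}(1/\epsilon)\bigr).$$

*Proof.* Fix the initial state $x$, and let $p=c(\epsilon/(\lambda n))^2$ for a small absolute constant $c$. Alter the proposals so that coordinate $i$ proposes its initial value $x_i$ with probability $p$, and a uniform value otherwise. The new stationary distribution gives $x$ mass at least $p^n/\lambda$, so the initial entropy is at most $H=2n\ln(1/p)$.

By Propositions 1 and 2, the altered chain reaches distance $\epsilon/2$ within

$$t=2\lambda n\bigl(\ln H+\ln(1/\epsilon)+O(\ln^{2/3}(1/\epsilon))\bigr)$$

steps. This number satisfies the stated bound, and it is $O(\lambda n\ln(1/p))$.

The two chains can be coupled to agree for $t$ steps except with probability $pt$. The two product distributions are within distance $np$, so the stationary distributions are within $2\lambda np$. The total error is $O(\lambda np\ln(1/p))=O(\sqrt c\,\epsilon)$, which is at most $\epsilon/2$ for small $c$. □

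### 2.3 A Slow Scoring Function

We now work in continuous time. Let $X_t$ have generator $\mathcal L=2n(P-I)$, so that every coordinate receives uniform proposals at rate 1. A move $x\to y$ occurs at its proposal rate times $c(x,y)/w(x)$, where $c(x,y)=\min\{w(x),w(y)\}$ is its *conductance*.

We would like many coordinates to hold rare values and to leave them at rate $1/\lambda$ each, for a total time of $\lambda\sum_m1/m$. There are two obstacles. First, a move slowed by the factor $\lambda$ ends at weight 1, so the weight must be restored before the next such move. Second, when $k$ is small the number of rare values soon reaches equilibrium, so the process must be handed over to a smaller block of coordinates.

**Parameters.** Fix a small $\gamma>0$, then a large integer $J$, and then a small $\theta>0$. Put $D=\ln(1/\theta)$. These stay fixed while $n,k,\lambda\to\infty$ with $\ln\lambda\le n^{o(1)}$. In Sections 2.3 and 2.4, $O(\cdot)$ hides only absolute constants. A quantity is *negligible* if it is at most $\exp(-n^c)$ for some fixed $c>0$. It remains so when multiplied by a polynomial in $n$ and $\lambda$.

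**Blocks.** Call the values in a fixed subset of $[k]$, of density $\rho\in[\theta^3/2,\theta^3]$, *marked*. Choose disjoint blocks of coordinates $B_0,\dots,B_{S+1}$, of sizes

$$M_0=\lceil n/2\rceil,\qquad M_1=\lfloor n/\ln n\rfloor,\qquad M_{s+1}=\lfloor\theta M_s/D\rfloor\quad(s\ge1),$$

where $S$ is the last index with $M_S\ge n^\gamma$. Let $m_s$ count the marked values in $B_s$, and let $\ell_s=\lceil\theta M_s\rceil$.

For $1\le s\le S$, block $B_s$ is *charged* if $m_s>\ell_s$. Let $\mathcal A$ be the set of states with a charged block. Since $\pi$ is at most $\lambda$ times the uniform distribution, a Chernoff bound shows that $\pi(\mathcal A)$ is negligible, whatever weights we choose.

To define $w$ on $\mathcal A$, let $B_s$ be the first charged block. Write $M=M_s$, $M'=M_{s+1}$ and $\ell=\ell_s$, and call $m=m_s$ the *level*. The weight will depend only on the level, $B_{s+1}$ and $B_0$.

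**Traps.** Partition $\mathbb Z_k$ into classes $0,\dots,J$ whose densities $p_a$ tend to limits proportional to $(2J+1)^a$. Let $a$ be the class of the sum of the entries of $B_{s+1}$. Similarly, let $b\in\{0,1,*\}$ be the class of the sum over $B_0$, for a partition with densities $q_b$ such that $q_0,q_1\to1/J$. Each proposal in either block proposes a fresh uniform sum.

A *$j$-trap*, for $1\le j\le J$, is a level on which $w=\lambda$ if

$$(a=j\text{ and }b=*)\quad\text{or}\quad(a\le j\text{ and }b=j\bmod2),$$

and $w=1$ otherwise. No pair $(a,b)$ has weight $\lambda$ in both a $j$-trap and a $(j+1)$-trap.

**Pumps.** Let $v$ be either $m_{s+1}$ or $\mathbf 1\{a=0\}$, and let $r$ be a residue modulo 3. An *$r$-pump for $v$* consists of eight consecutive levels, with *positions* $0,\dots,7$ from the top down. Its weights are 1, with two exceptions:

- at position 1, $w=\theta^{-5}$ if $v\equiv r$ or $v\equiv r+1$;
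- at position $i\ge2$, $w=\theta^{i-7}$ if $v\equiv r+1$.

In particular, $w=1$ throughout positions 0 and 7.

**Arranging the levels.** The first $24\lceil M'/24\rceil$ levels above $\ell$ form the *loading zone*. We fill it with pumps for $m_{s+1}$, cycling through $r=0,1,2$. The higher levels are divided into *periods* of $J+8$ levels, the topmost possibly incomplete. From the top down, a period consists of a 0-pump for $\mathbf 1\{a=0\}$ followed by traps $1,\dots,J$.

**The last trap.** Choose a coordinate $y\in B_{S+1}$, a coordinate $z$ outside all blocks, and a set $R\subset[k]$ of density $\rho'\in[\theta/2,\theta]$. Let

$$\sigma(x)=(\mathbf 1\{x_y\text{ is marked}\},\ \mathbf 1\{x_z\in R\}).$$

Outside $\mathcal A$, put $w=\lambda$ if $\sigma\in\{10,01\}$, and $w=1$ otherwise.

Finally, start the chain with all of $B_1$ marked, and with every other coordinate equal to one fixed unmarked value outside $R$.

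### 2.4 Optimality of the Upper Bound

We divide time into *stages* $1,\dots,S$. Stage $s$ ends, and $B_s$ is *retired*, as soon as $m_s\le\ell_s-\sqrt{M_{s+1}}$.

In Propositions 4–6 we treat retired blocks as permanently uncharged. This changes the process before time $\lambda n$ only with negligible probability. Indeed, a retired block then has no effect on the weights and accepts all its proposals. Between $\ell_s/2$ and $\ell_s$, its count falls at least twice as fast as it rises. By gambler's ruin, each attempt to climb from the retirement level to $\ell_s+1$ succeeds with probability at most $2^{-\sqrt{M_{s+1}}}$. The expected number of attempts is $O(\lambda n^2)$.

Suppose that in stage $s$ the level is in a pump for $v$, or is at most $\ell$, in which case we put $v=m_{s+1}$. A *round* lasts until the next change of $(m,v)$, with one exception. If it starts at position 1 with $v\equiv r$, and the next change raises $v$, then it lasts for one more change. A round is *good* if both of the following hold:

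- it ends by lowering $m$;
- if it started at position 1 with $v\equiv r$ and $v<M'/2$, it has raised $v$.

**Proposition 4.** *Given the past, a round is good with probability $1-O(1/D)$.*

*Proof.* Proposals lower $m$ at rate $(1-\rho)m\ge\theta M/4$. They raise $m$ at rate at most $\theta^3M$, and they change $v$ at rate at most $M'\le\theta M/D$.

Suppose first that we are not at position 1 with $v\equiv r$. Then the conductance for lowering $m$ is at least that for changing $v$, and at least $\theta$ times that for raising $m$. In a pump this can be read from the weights. At levels $m\le\ell$ it holds because lowering $m$ leaves $w$ unchanged. So the next change lowers $m$, except with probability at most $4\theta+4/D$.

At position 1 with $v\equiv r$, raising $v$ has conductance $\theta^{-5}$, and every other change has conductance 1. So the next change raises $v$ or lowers $m$, except with probability $O(1/D)$. If $v<M'/2$, proposals raise $v$ at rate at least $\rho M'/2$. (For $v=\mathbf 1\{a=0\}$ this uses $p_0\ge\rho$, which holds for small $\theta$.) Some other change then comes first with probability at most

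$$\frac{2M}{\theta^{-5}\rho M'/2}=O(D\theta)=O(1/D).$$

Once $v$ has been raised, the first case applies. □

Next we show that each block charges its successor before it runs out.

**Proposition 5.** *Suppose stage $s$ begins with $m\ge M/1000$. Consider the interval from its first visit to level $\ell$ until its end. Except with negligible probability, $m_{s+1}\ge M'/1000$ throughout this interval, and the interval has length at most $M^{-1/4}$.*

*Proof.* Let $L=\lfloor M'/20\rfloor$ and $v=m_{s+1}$. Examine $2L$ rounds from the first visit to level $\ell+L$, stopping early if the stage ends or the level rises above the loading zone. By Proposition 4 and a Chernoff bound, at most $L/200$ of them are bad, except with negligible probability.

A good round lowers $m$ and does not lower $v$. A bad round raises $m$ by at most 1 and lowers $v$ by at most 1. So the level does not rise above the zone, and the stage ends within these rounds.

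At least $L$ rounds are needed to reach level $\ell$. Split the first $L$ into groups of 24. A group of good rounds meets position 1 of an $r$-pump for every $r$, so it raises $v$ unless $v\ge M'/2$. From the end of round $L$ onward, we therefore have

$$v\ge\min\{M'/2,\ \lfloor L/24\rfloor-L/200\}-L/200\ge M'/1000.$$

By the same Chernoff argument, the stage ends within $\lceil2\sqrt{M'}\rceil$ rounds of the first visit to $\ell$, except with negligible probability. In these rounds, proposals that lower $m$ are accepted with probability at least $\theta^5$. So each round ends at rate at least $\theta^6M/4$, and a Poisson tail bound gives the claim about the length. □

The next proposition shows that a period slows the chain by almost the full factor $\lambda$.

**Proposition 6.** *Suppose that in stage $s$ the chain is at the top level $m$ of a complete period. Given the past, with probability at least $1-\gamma$ it needs time at least $(1-\gamma)\lambda(J+8)/m$ to reach level $m-J-8$.*

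*Proof.* With probability $1-O(1/D)$ the eight rounds of the pump are good, and the chain enters the first trap with $a=0$. From there we use an *internal clock*, under which each move occurs at its proposal rate times its conductance. One unit of internal time at $x$ equals $w(x)$ units of real time.

Suppose the chain enters the $j$-trap with $a\le j$. Say that it *exits* when the level changes or $a$ exceeds $j$. Every exit has conductance 1, since at least one of its two ends has weight 1. So the rate of each kind of exit does not depend on $(a,b)$. The exit time is therefore exponential, with rate $m(1+O(1/D))$, and is independent of the motion of $(a,b)$ within $\{a\le j\}$. With probability $1-O(1/D)$ the exit is downward, and then the next level is entered with $a\le j$.

Within $\{a\le j\}$, the pair $(a,b)$ is a Markov chain, reversible for the distribution proportional to $p_aq_b$. This distribution gives mass at least $1-3/J$ to the pair $(j,*)$, which has weight $\lambda$. Moves to $b'$ have rate at least $M_0q_{b'}$. When $b=j\bmod2$, moves to $a'\le j$ have rate $\lambda M'p_{a'}$. These moves connect all the pairs, and both $M_0$ and $\lambda M'$ exceed $M/\theta$.

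The number of pairs, and the reciprocals of their masses, are bounded in terms of $J$. So the spectral gap is at least $c_JM/\theta$, for some $c_J>0$ depending only on $J$. The probability of weight 1 at internal time $u$ is thus at most $3/J+C_Je^{-c_JMu/\theta}$, where $C_J$ also depends only on $J$. For small $\theta$, it follows that the expected internal time at weight 1 before the exit is at most $4/(Jm)$.

Now combine the $J$ traps, stopping at any exit that is not downward. Except with probability $O(J/D+J^{-1/3})$, all of the following hold:

- all exits are downward;
- the total internal time is at least $(J-2J^{2/3})/m$, by Chebyshev's inequality;
- the internal time at weight 1 is at most $J^{2/3}/m$, by Markov's inequality.

The real time is then at least $\lambda(J-3J^{2/3})/m$. This suffices when $J$ is large and $\theta$ is small. □

We can now prove the main result.

**Proposition 7.** *If $n,k,\lambda\to\infty$ with $\ln\lambda\le n^{o(1)}$, then, uniformly in $0<\epsilon\le1/2$,*

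$$T(n,k,\lambda,\epsilon)=(2+o(1))\,\lambda n\ln(n/\epsilon).$$

*Proof.* The upper bound follows from Proposition 3. For the lower bound, let $d(t)$ be the variation distance of $X_t$ from $\pi$. The process $X_t$ makes a Poisson number of steps of $\mathbb C(\lambda)$, with mean $2nt$. So $\tau_x(\epsilon)\le(1-\gamma)2nt$ would imply $d(t)\le\epsilon+e^{-\gamma^2nt}$. As $\gamma$ is arbitrary, it suffices to find weights and an initial state for which

$$d(t)\ge3\epsilon/2\quad\text{for some }t\ge(1-O(\gamma))\lambda\ln(n/\epsilon).\tag{4}$$

We first bound the time spent in $\mathcal A$, then analyze the last trap, and finally add the two delays.

*The time in $\mathcal A$.* Let $\zeta$ be the first exit time from $\mathcal A$. By Proposition 5 and induction, except with negligible probability, every stage begins with $m_s\ge M_s/1000$, and $\zeta$ is the first visit to $\ell_S$ in stage $S$.

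In stage $s$, consider the periods whose top level $m$ lies between $2\theta M_s$ and $M_s/1000$. The numbers $(J+8)/m$ for these periods sum to at least $D-8$. Also

$$S\ge(1-\gamma-o(1))\frac{\ln n}{D+\ln D}.$$

Over all stages, these numbers therefore sum to at least $(1-2\gamma)\ln n$, while their squares sum to $o(1)$. The events in Proposition 6 stochastically dominate independent events of probability $1-\gamma$. By Chebyshev's inequality,

$$\Pr[\zeta>t_0]=1-o(1),\qquad\text{where }t_0=(1-5\gamma)\lambda\ln n.\tag{5}$$

Thus $d(t_0)=1-o(1)$, which proves (4) for $\epsilon\ge n^{-\gamma}$.

*The last trap.* Suppose the weights of the last trap are used on all of $\Omega$. Then $\sigma$ is a four-state chain. Its stationary masses are $O(\theta^2)$ at $10$ and $o(1)$ at $00$ and $11$. It leaves $10$ at rate at most $(1+\theta)/\lambda$. Using the indicator of $10$ as a test function, we see that its spectral gap is $g\le(1+2\theta)/\lambda$.

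Let $\phi$ be a corresponding eigenfunction, with $\max|\phi|=1$. Since $\phi$ has mean zero, $|\phi(01)|=O(\theta^2)$. The states $00$ and $11$ are left at rate at least $\theta/2$, and $g=o(1)$. So the eigenvalue equation puts $\phi(00)$ and $\phi(11)$ within $o(1)$ of convex combinations of $\phi(10)$ and $\phi(01)$. After a choice of sign, it follows that

$$\phi(10)\ge1/2,\qquad-\theta\le\phi\le1.$$

Put $t_1=(1-\gamma)\lambda\ln(1/\epsilon)$, so that $e^{-gt_1}\ge\epsilon^{1-\gamma/2}$. Starting from $\sigma=10$, we get $d(t_1)\ge\epsilon^{1-\gamma/2}/4$. This proves (4) for $\epsilon\le n^{-1/\gamma}$.

*Adding the delays.* Let $n^{-1/\gamma}<\epsilon<n^{-\gamma}$. Return to the full construction, and take $t=t_0+t_1\le\lambda n$. Regard $\phi$ as a function on $\Omega$. Let $\Psi$ equal 1 on $\mathcal A$ and $\phi$ elsewhere. Then $\Psi\ge\phi$, and $E_\pi\Psi=\pi(\mathcal A)$ is negligible.

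The weights on $\mathcal A$ are symmetric in the coordinates of $B_{S+1}$ and do not involve $z$. Every move out of $\mathcal A$ starts at position 7 of a pump, so it is always accepted. Hence, given $\zeta$ and the value of $m_{S+1}$ at time $\zeta$, we have $\sigma(X_\zeta)=10$ with probability at least $(1-\theta)m_{S+1}/M_{S+1}$. If $m_{S+1}\ge M_{S+1}/1000$, the conditional mean of $\phi(X_\zeta)$ is thus at least $1/3000$. By Proposition 5, the probability that $\zeta\le t$ and this condition fails is negligible.

On $\{\zeta\le t\}$, Dynkin's formula shows that, given the history up to $\zeta$, the variable $\phi(X_t)$ has the same mean as

$$e^{-g(t-\zeta)}\phi(X_\zeta)+\int_\zeta^te^{-g(t-u)}(\mathcal L\phi+g\phi)(X_u)\,du.$$

The function $\mathcal L\phi+g\phi$ vanishes outside $\mathcal A$ and is bounded by 5 in absolute value. By Proposition 5 and the estimate for retired blocks, the chain avoids $\mathcal A$ between times $\zeta+M_S^{-1/4}$ and $t$, except with negligible probability. So the integral is $o(1)e^{-g(t-\zeta)}$, up to an error of negligible mean.

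On $\{\zeta>t\}$ we have $\Psi(X_t)=1$. Altogether, up to negligible terms and using (5),

$$E\Psi(X_t)\ge\frac{E\,e^{-g(t-\zeta)_+}}{4000}\ge\frac{e^{-gt_1}}{5000}\ge\frac{\epsilon^{1-\gamma/2}}{5000}.$$

Since $|\Psi|\le1$, this proves (4) in the remaining range. □

### 2.5 Two Candidate Positions

For $k=2$, the leading constant given by the Holley–Stroock argument is never attained when $\lambda>1$ is fixed. The reason is the following inequality. Write $\psi(a,b)=(a-b)\ln(a/b)$, which is convex and homogeneous, and

$$I(\delta)=\tfrac12\bigl[(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\bigr],\qquad\kappa=\max\Bigl\{\frac{\lambda+1}2,\frac{2\lambda}3\Bigr\}.$$

**Proposition 8.** *Let $\lambda>1$. Let $h,h'>0$ and $w,w'\in[1,\lambda]$ be random variables on a finite space, with $Eh=H=1+\delta$ and $Eh'=H'=1-\delta$, where $0\le\delta<1$. Put $r=E[wh]/H$ and $r'=E[w'h']/H'$. Then*

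$$\kappa\,E[\min\{w,w'\}\psi(h,h')]\ge8\min\{r,r'\}I(\delta).$$

*Proof.* Round $w$ and $w'$ to $\{1,\lambda\}$, using one independent threshold that is uniform on $[1,\lambda]$. This changes neither side. Let $\chi=1$ if $w=\lambda$ and $\chi=-1$ otherwise, and define $\chi'$ likewise. Put

$$\beta=\min\Bigl\{\frac{\lambda-1}{\lambda+1},\frac12\Bigr\},\quad s=\ln\frac H{H'},\quad t=\beta\delta^2,\quad A(u)=u+1-e^{-u}.$$

Note that $\kappa(1+\beta)=\lambda$. We claim that, pointwise,

$$\min\{w,w'\}\psi(h,h')\ge A(s+\chi t)h+A(-s+\chi't)h'.\tag{6}$$

The tangent planes of $\psi$ give $\psi(h,h')\ge A(u)h+A(-u)h'$ for all $u$. As $A$ is increasing, this proves (6) unless $\chi=\chi'=1$.

In that case, rescale so that $h=H(1-\xi)/2$ and $h'=H'(1+\xi)/2$, with $|\xi|<1$. By concavity of $A$, the right side of (6) is at most $G+2t$, where

$$G=A(s)h+A(-s)h'=s(\delta-\xi)-2\delta\xi.$$

Direct calculation gives

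$$\begin{aligned}\psi(h,h')&=2(\delta-\xi)(\operatorname{artanh}\delta-\operatorname{artanh}\xi)\ge2(\delta-\xi)^2,\\\psi(h,h')-G&=2\xi^2-2(\delta-\xi)(\operatorname{artanh}\xi-\xi)\ge\tfrac53\xi^2.\end{aligned}$$

The last step is clear for $\xi\le0$. For $\xi>0$ it follows from $\operatorname{artanh}\xi-\xi\le\xi^3/(3(1-\xi^2))$. Minimizing over $\xi$, we obtain

$$\lambda\psi(h,h')-G\ge2(\lambda-1)(\delta-\xi)^2+\tfrac53\xi^2\ge\frac{10(\lambda-1)}{6\lambda-1}\delta^2\ge2t.$$

This proves (6).

Next, power series give

$$U:=2I(\delta)-\delta^2=\sum_{j\ge2}\frac{\delta^{2j}}{j(2j-1)},\qquad\psi(H,H')-8I(\delta)=4\sum_{j\ge2}\frac{(j-1)\delta^{2j}}{j(2j-1)}\ge4U.$$

Let $\eta=\min\{E[\chi h]/H,\ E[\chi'h']/H'\}$, so that $\min\{r,r'\}=\frac{\lambda+1}2+\frac{\lambda-1}2\eta$. If $\eta\le0$, this is at most $\kappa$, and Jensen's inequality finishes the proof.

If $0<\eta\le1$, then $\min\{r,r'\}\le\kappa(1+\beta\eta)$. Taking expectations in (6) gives

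$$E[\min\{w,w'\}\psi(h,h')]\ge\psi(H,H')-2(\cosh t-1)+4\eta t\ge8I(\delta)(1+\beta\eta).$$

Here we used $2(\cosh t-1)\le\delta^4/3\le2U$ and $8\beta\eta I(\delta)-4\eta t=4\beta\eta U\le2U$. □

**Proposition 9.** *For fixed $\lambda>1$ and $0<\epsilon\le1/2$, as $n\to\infty$,*

$$\Bigl(\frac{\lambda+1}2-o(1)\Bigr)n\ln n\le T(n,2,\lambda,\epsilon)\le(\kappa+o(1))\,n\ln n.$$

*The two bounds agree when $\lambda\le3$.*

*Proof.* For the upper bound we reveal the coordinates one at a time, as in the martingale method of Lu and Yau [LY93]. Fix $\gamma>0$. Constants may now depend on $\lambda$, $\gamma$ and $\epsilon$. Let $\mu$ be uniform, and let $h>0$ be a density relative to $\pi$. Define

$$H_i=E_\mu[h\mid x_1,\dots,x_i],\qquad W_i=E_\mu[wh\mid x_1,\dots,x_i].$$

Condition on $x_1,\dots,x_{i-1}$. Let $H=1+\delta$ and $H'=1-\delta$ be the two values of $H_i/H_{i-1}$, and let $r,r'$ be the corresponding values of $W_i/H_i$. Let $F_i$ be the conditional mean of $\min\{w,w'\}\psi(h,h')$, where $w',h'$ are the values after flipping coordinate $i$. By Proposition 8 and Jensen's inequality,

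$$8H_{i-1}\min\{r,r'\}I(\delta)\le\kappa F_i,\qquad H_{i-1}\psi(H,H')\le F_i.$$

The expected increment of $W_i\ln H_i$ is

$$\tfrac12H_{i-1}(rH\ln H+r'H'\ln H')\le H_{i-1}\bigl(\min\{r,r'\}I(\delta)+|r-r'|\delta\bigr).$$

Moreover, for a suitable constant $C$,

$$|r-r'|\delta\le\gamma\psi(H,H')+C(1-\delta^2)(r-r')^2/4.$$

For $\delta$ near 1 this holds because $\psi(H,H')\to\infty$. For other $\delta$ it follows from $\psi(H,H')\ge4\delta^2$ and the AM–GM inequality.

Now $H_{i-1}(1-\delta^2)(r-r')^2/4$ is exactly the expected increment of $W_i^2/H_i$. These terms therefore have total mean at most $E_\mu[w^2h]\le\lambda Z$. Also $E_\mu[W_n\ln H_n]=Z\operatorname{Ent}_\pi h$ and $W_0\ln H_0\le Z\ln\lambda$. Summing over $i$ gives

$$\operatorname{Ent}_\pi h\le(\kappa/2+4\gamma)\,\mathcal E+O(1),\qquad\text{where }\mathcal E=\frac1{4Z}\sum_iE_\mu F_i.$$

The quantity $\mathcal E$ is the rate at which entropy decreases under $\mathcal L$. The initial entropy is $O(n)$, so the entropy is $O(1)$ at time $N/(2n)$, where $N=\lceil(\kappa+8\gamma)n\ln n\rceil$.

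By that time the continuous chain has made $\mathrm{Poi}(N/2)$ proposals, while $N$ discrete steps make $\mathrm{Bin}(N,1/2)$ proposals. For every $j$, Stirling's formula gives

$$\frac{\Pr[\mathrm{Bin}(N,1/2)=j]}{\Pr[\mathrm{Poi}(N/2)=j]}=\frac{\Pr[\mathrm{Poi}(N/2)=N-j]}{\Pr[\mathrm{Poi}(N)=N]}=O(1).$$

So the discrete density is at most a constant times the continuous one, and it too has entropy $O(1)$. By Propositions 1 and 2, another $O(n)$ steps suffice.

For the lower bound, identify $\Omega$ with $\{-1,1\}^n$. Put $w=\lambda$ if $\prod_ix_i=1$ and $w=1$ otherwise, and start from $(1,\dots,1)$. The flips form a simple random walk. The holding times are independent of this walk, and are geometric with means $4\lambda$ and $4$ in alternation. So in $(1-\gamma)\frac{\lambda+1}2n\ln n$ steps there are, with probability $1-o(1)$, at most $(1-\gamma/2)\frac14n\ln n$ flips.

We finish with the usual statistic for the hypercube [DGM90]. Given such a number $j$ of flips, $\sum_ix_i$ has mean $n(1-2/n)^j\ge n^{1/2+\gamma/5}$ and variance at most $n$. Under $\pi$, its second moment is at most $2n$. By Chebyshev's inequality, the variation distance is $1-o(1)$. □

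## 3 Further Work

We have not determined the leading constant for fixed $k\ge3$, for fixed $\lambda>1$ with growing $k$, or for $k=2$ with $\lambda>3$. In the last case our bounds differ by a factor less than $4/3$.

The scores in our lower bounds are artificial, and we do not claim that they arise from DNA sequences. They show that, in the range of Proposition 7, an asymptotically shorter run of $\mathbb C(\lambda)$ can be justified only by further properties of the score. It would be useful to have equally precise results for consensus scoring and for information content.
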